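# A Short Proof of Recursive Feasibility for Contingency Model-based Control (CMC) in Robot Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contingency Model-based Control (CMC) keeps a swarm of double integrator robots apart without communication. Its central guarantee is recursive feasibility: if all robots find a control input in the first step, they do so in every step, and they never collide at a sampling instant. This paper gives a short proof. It assumes identical robots, exact models and measurements, a common clock, and collision avoidance constraints over the whole prediction horizon. The braking trajectories are indexed by absolute time, and the constraints are read as bounds on their displacement. Adding two constraints shows that the next bounds are non-negative, and braking causes no displacement. The assumptions are those used in the original proof. The optimization problem printed in the original paper, however, imposes the constraints over a shorter range. An example with two robots shows that the guarantee is false for that range.

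## I. INTRODUCTION

A robot, or 'agent,' with bounded acceleration cannot stop at once. A predictive controller for a swarm must therefore keep the agents apart and also ensure that its optimization problems remain solvable. The second property is called recursive feasibility.

### A. Decentralized Approaches with Communication

If the agents exchange their plans, they can place separating planes between the plans of the previous step [2]–[4]. Feasibility is then proved by shifting the previous solution by one step and checking it against the new planes.

### B. Decentralized Approaches without Communication

Without communication, the constraints must be computed from measurements. Reciprocal collision avoidance assigns half of each evasive maneuver to either agent [5]. Buffered Voronoi cells use tightened bisecting planes, and guarantee collision avoidance for single integrators [6]. For agents with inertia, invariant sets have been defined through a braking or backup maneuver [7], [8].

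CMC, introduced by Schildbach [1], places tightened bisecting planes between the agents' braking trajectories. Its recursive feasibility is the main result of that paper [1, Thm. 12]. The proof uses a proposition on the change of the braking horizon and a geometric lemma. It then shifts the optimal input and state sequences, identifies them with the trajectories that define the next planes, and treats agents at rest separately. Later schemes for nonlinear agents use safe sets instead of planes, again with shifted solutions [9], [10]. No other proof for CMC itself appears to be available.

### C. New Contribution

This paper proves the theorem by a change of coordinates. Fix a future time $t$, and consider the point where an agent would be at time $t$ if it started braking now. As the swarm evolves, these points move within their own buffered Voronoi cells, and *a braking agent leaves its point where it is*. The theorem thereby reduces to the elementary argument for single integrators.

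The resulting proof (Section VI) consists of one chain of inequalities, one substitution, and one bound on the speed. It needs no shifted solution, no geometric construction, and no separate case for agents at rest. It uses neither optimality nor convexity, and it relies on no cited result.

The algorithm, the theorem, and braking as the fallback are due to [1]. The single integrator argument is that of [6], and the invariant is of the type used in [7], [8]. The contribution is the reduction, together with one correction. The proof in [1] uses the collision avoidance constraints in all prediction steps, but the problem displayed there ends them when the agent itself has stopped. The theorem is proved here for the former reading, and Section VII refutes it for the latter.

## II. NOTATION

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. The least integer not below $r$ is $\lceil r\rceil$. The index $k$ is the current step, and $i|k$ marks a prediction $i$ steps ahead. The argument $t$ is always an *absolute* integer time, so $t=k+i$. The agent index $(m)$ is dropped where only one agent is involved.

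## III. SWARM CONTROL PROBLEM

The agents $m=1,\dots,M$ have states $\mathbf s_k=(\mathbf p_k,\mathbf v_k)\in\mathbb R^6$ and dynamics

$$
\mathbf p_{k+1}=\mathbf p_k+\Delta t\,\mathbf v_k+\tfrac12\Delta t^2\,\mathbf a_k,\qquad \mathbf v_{k+1}=\mathbf v_k+\Delta t\,\mathbf a_k, \tag{1}
$$

abbreviated as $\mathbf s_{k+1}=\mathbf A\mathbf s_k+\mathbf B\mathbf a_k$. An input is *admissible* if $\|\mathbf a_k\|\le\bar a$. The state of agent $m$ must lie in an arbitrary set $\mathbb S^{(m)}\subseteq\mathbb R^6$, which may encode obstacles and a speed limit $\bar v$. Two agents *collide* if their positions are less than $2\rho$ apart. As in [1], these requirements concern the sampling instants.

**Assumption 1 (Swarm).** (a) The model (1) is exact, and the positive constants $\Delta t,\bar a,\bar v,\rho$ are common to all agents. (b) The agents act synchronously and measure all states exactly. (c) The initial speeds are at most $\bar v$, and the prediction horizon $N$ exceeds $\tilde N\triangleq\lceil\bar v/(\bar a\Delta t)\rceil$.

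## IV. CONTINGENCY TRAJECTORIES AND CONSTRAINTS

### A. Contingency Trajectories

An *$n$-step stop* applies one constant admissible input for $n$ steps, arrives at rest, and applies the zero input from then on. From the velocity $\mathbf v$, it exists if and only if

$$
\|\mathbf v\|\le n\,\bar a\,\Delta t. \tag{2}
$$

It is unique, since the constant input must be $-\mathbf v/(n\Delta t)$. A $0$-step stop means remaining at rest.

The *contingency horizon* of the state $\mathbf s_k$ is the least such $n$,

$$
\tilde N_k\triangleq\left\lceil\frac{\|\mathbf v_k\|}{\bar a\,\Delta t}\right\rceil. \tag{3}
$$

The *contingency trajectory* is the $\tilde N_k$-step stop that starts from $\mathbf s_k$ at time $k$. Its state at time $t\ge k$ is denoted $\mathbf c_k(t)$, and its position $\mathbf q_k(t)$. In particular, $\mathbf c_k(k)=\mathbf s_k$.

### B. Collision Avoidance Constraints

For two agents $j\ne m$, let

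$$
d_k^{(j,m)}(t)\triangleq\big\|\mathbf q_k^{(j)}(t)-\mathbf q_k^{(m)}(t)\big\|,\qquad
\mathbf g_k^{(j,m)}(t)\triangleq\frac{\mathbf q_k^{(j)}(t)-\mathbf q_k^{(m)}(t)}{d_k^{(j,m)}(t)}. \tag{4}
$$

Agent $m$ may move its point $\mathbf q_k^{(m)}(t)$ to a new point $\mathbf x$ only if

$$
\mathbf g_k^{(j,m)}(t)^{\mathrm T}\big(\mathbf x-\mathbf q_k^{(m)}(t)\big)\le\tfrac12 d_k^{(j,m)}(t)-\rho. \tag{5}
$$

This is the tightened bisecting plane of [1, Eq. (15)], with one term moved to the left. If the distance is zero, the constraint is regarded as unsatisfiable.

## V. CONTINGENCY MODEL-BASED CONTROL (CMC)

### A. Finite-time Optimal Control Problem (FTOCP)

In step $k$, agent $m$ picks a *candidate* $n$ for its next contingency horizon. It optimizes the inputs $\mathbf a_{0|k},\dots,\mathbf a_{N-1|k}$, starting from $\mathbf s_{0|k}=\mathbf s_k$. Let $\hat{\mathbf c}(t)$, with position $\hat{\mathbf q}(t)$, be the $n$-step stop that starts from $\mathbf s_{1|k}$ at time $k+1$. For an arbitrary cost $J^{(m)}$, the FTOCP is

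$$
\begin{aligned}
\min\;& J^{(m)} && &&\text{(6a)}\\
\text{s.t. }\;& \mathbf s_{i+1|k}=\mathbf A\mathbf s_{i|k}+\mathbf B\mathbf a_{i|k}\in\mathbb S^{(m)},\quad\|\mathbf a_{i|k}\|\le\bar a &&\forall\,0\le i<N, &&\text{(6b)}\\
&\|\mathbf v_{1|k}\|\le n\,\bar a\,\Delta t, && &&\text{(6c)}\\
&\hat{\mathbf c}(t)\in\mathbb S^{(m)} &&\forall\,t>k, &&\text{(6d)}\\
&\mathbf x=\hat{\mathbf q}(t)\text{ satisfies (5)} &&\forall\,t>k,\ j\ne m. &&\text{(6e)}
\end{aligned}
$$

A feasible point is *valid* if $n$ is the contingency horizon of $\mathbf s_{1|k}$.

### B. CMC Algorithm

> In step $k$, every agent proceeds as follows.
>
> 1. Compute the contingency trajectories of all agents and the constraints (5).
> 2. Solve (6) for the candidates $n=\tilde N_k+1,\ \tilde N_k,\ \tilde N_k-1$ in this order, skipping those outside $\{0,\dots,\tilde N\}$.
> 3. At the first valid solution, stop and apply its input $\mathbf a_{0|k}$.

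The solver may return any feasible point, for instance a minimizer, and it must return one if one exists. An agent *succeeds* in step $k$ if it obtains an input in this way. This is what feasibility in step $k$ means for CMC, since otherwise there is no next step.

Validity keeps all contingency horizons at most $\tilde N$. Hence the last candidate is always $\max\{\tilde N_k-1,0\}$.

**Remark 2 (Relation to [1]).** (a) Constraints (6b), (6c), (6d), (6e) correspond to (26b–d), (26i,j), (26g), (26h) of [1], and $\hat{\mathbf c}$ is given there by (26e,f). For $n=\tilde N_k+1$, [1] omits (6c), which then follows from the triangle inequality. For $n=\tilde N_k-1$, it omits the validity test, which cannot fail by the last paragraph of the proof of Theorem 4.

(b) All contingency trajectories, including $\hat{\mathbf c}$, are at rest from time $k+N$ on. So (6d) and (6e) are just the finitely many constraints for the prediction steps $i=1,\dots,N$. This is the range computed in step (2) of the algorithm in [1] and used in the proof of [1, Lemma 11]. The display [1, (26h)] lists only $i=1,\dots,n+1$; see Section VII.

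## VI. SYSTEM-THEORETICAL ANALYSIS

Call step $k$ *safe* if, for all agents $m$ and $j\neq m$,

$$
\mathbf c_k^{(m)}(t)\in\mathbb S^{(m)}\quad\text{and}\quad d_k^{(j,m)}(t)\ge2\rho\qquad\forall\,t\ge k. \tag{7}
$$

For $t=k$, this says that the actual states satisfy their constraints and that no agents collide.

**Lemma 3 (Collision avoidance).** *If all agents succeed in step $k$, then step $k+1$ is safe.*

*Proof.* Validity means that $\hat{\mathbf c}=\mathbf c_{k+1}$ for every agent, so (6d) is the first part of (7). For the second part, fix $j\ne m$ and $t>k$, and drop the argument $t$. Agent $m$ uses the unit normal $\mathbf g=\mathbf g_k^{(j,m)}$, agent $j$ uses $-\mathbf g$, and both use $d=d_k^{(j,m)}$. Their two constraints (6e) give

$$
\begin{aligned}
d_{k+1}^{(j,m)}&\ge\mathbf g^{\mathrm T}\big(\mathbf q_{k+1}^{(j)}-\mathbf q_{k+1}^{(m)}\big)\\
&=d-\mathbf g^{\mathrm T}\big(\mathbf q_{k+1}^{(m)}-\mathbf q_k^{(m)}\big)-(-\mathbf g)^{\mathrm T}\big(\mathbf q_{k+1}^{(j)}-\mathbf q_k^{(j)}\big)\\
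&\ge d-2\big(\tfrac12d-\rho\big)=2\rho.\qquad\blacksquare
\end{aligned}
$$

**Theorem 4 (Recursive feasibility).** *Let Assumption 1 hold, and let all agents run the CMC algorithm, with the collision avoidance constraints imposed over the whole prediction horizon as in (6e). If all agents succeed in step $0$, then they succeed in every step $k\ge1$. In all these steps, the state constraints hold and no agents collide.*

*Proof.* By Lemma 3 and induction, it suffices to show that every agent succeeds in a safe step $k$.

Take the last candidate $n=\max\{\tilde N_k-1,0\}$ and the inputs of the agent's contingency trajectory, so that $\mathbf s_{i|k}=\mathbf c_k(k+i)$. What remains of this trajectory after one step is an $n$-step stop. Hence (6c) holds by (2), and $\hat{\mathbf c}(t)=\mathbf c_k(t)$ for all $t>k$. The inputs are admissible, so (7) gives (6b) and (6d). In (6e), every left-hand side is zero, and every right-hand side is non-negative by (7). Thus (6) is feasible.

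Any feasible point for this $n$ is valid. Indeed, the contingency horizon of $\mathbf s_{1|k}$ is at most $n$ by (6c). It is also at least $n$, because it is non-negative and an admissible input lowers the quotient in (3) by at most one. So the agent succeeds, at the latest with its last candidate. $\blacksquare$

**Remark 5 (Plug & play).** Condition (7) involves only the current states, and the induction may start from any safe step. Hence agents may leave a safe swarm at any time. A new agent with speed at most $\bar v$ may enter whenever (7) holds for the enlarged swarm. More generally, Theorem 4 restarts from any step in which all agents, including the new one, succeed.

## VII. NUMERICAL EXAMPLE

The following exact example shows that the range in (6e) cannot be replaced by the one displayed in [1, (26h)].

**Proposition 6 (Truncated constraints).** *If (6e) is imposed only for $k<t\le k+n+1$, then Theorem 4 is false, even for two agents with convex costs and optimal solutions.*

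*Proof.* Let $\Delta t=\bar a=\rho=1$, $\bar v=3$ and $N=4$, so that $\tilde N=3$. Let the sets $\mathbb S^{(m)}$ impose only the speed limit, and put $\mathbf e=(1,0,0)^{\mathrm T}$. Agent 1 starts at the origin with velocity $3\mathbf e$, and agent 2 starts at rest at $6.5\,\mathbf e$. The costs are $J^{(1)}=0$ and $J^{(2)}=\|\mathbf a_{0|k}+\tfrac14\mathbf e\|^2$.

*Step 0.* The data, with positions measured along $\mathbf e$, are as follows. The step is safe.

| | $t=1$ | $t=2$ | $t\ge3$ |
|---|---|---|---|
| $\mathbf q_0^{(1)}(t)$ | $2.5$ | $4$ | $4.5$ |
| $\mathbf q_0^{(2)}(t)$ | $6.5$ | $6.5$ | $6.5$ |
| right-hand side of (5) | $1$ | $1/4$ | $0$ |

The contingency trajectory of agent 1 applies the input $-\mathbf e$ until time $3$. Every admissible input has $\mathbf e$-component at least $-1$, and by (1) the $\mathbf e$-component of the position at time $3$ increases strictly with that of each earlier input. Every feasible point of agent 1 therefore satisfies

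$$
\mathbf e^{\mathrm T}\big(\hat{\mathbf q}(3)-\mathbf q_k^{(1)}(3)\big)\ge0 \tag{8}
$$

for $k=0$, with equality only if $\mathbf a_{0|k}=-\mathbf e$.

The candidates of agent 1 are $n=3,2$. Both retain the constraint for $t=3$, which forces equality in (8). Agent 1 succeeds by the proof of Theorem 4, and so it applies $-\mathbf e$.

Agent 2 first tries $n=1$, which retains only $t=1,2$. The input $-\tfrac14\mathbf e$, followed by zero nominal inputs, gives the left-hand sides $1/8$ and $1/4$ in (5). It is thus feasible, and it is valid and has zero cost. So agent 2 succeeds and applies $-\tfrac14\mathbf e$.

*Step 1.* Agent 1 has velocity $2\mathbf e$, and its contingency trajectory still applies $-\mathbf e$ until time $3$. Hence (8) also holds for $k=1$. Now $\mathbf q_1^{(1)}(3)=4.5\,\mathbf e$ and $\mathbf q_1^{(2)}(3)=6.25\,\mathbf e$. The constraint of agent 1 for $t=3$ bounds the left-hand side of (8) from above by

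$$
\tfrac12\cdot1.75-1=-\tfrac18.
$$

Each of the candidates $n=3,2,1$ retains this constraint. All three FTOCPs are therefore infeasible. $\blacksquare$

With the full range, the constraint for $t=3$ forbids the move of agent 2 in step 0. The proposition concerns the problem as printed in [1], and says nothing about the implementation used for the simulations there.

## VIII. CONCLUSION

Under Assumption 1, and with collision avoidance constraints over the whole prediction horizon, CMC is recursively feasible and collision-free at the sampling instants. In absolute time, this rests on two facts. Two agents that each use at most half of their clearance leave a non-negative clearance, and a braking agent uses none of it. The constraints must also cover the time after an agent's own stop, when its neighbors may still be braking. Disturbances, measurement noise, and collisions between sampling instants are not addressed here.

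## REFERENCES

[1] G. Schildbach, "Contingency Model-based Control (CMC) for communicationless cooperative collision avoidance in robot swarms," arXiv:2512.20391, 2025.

[2] J. Park, D. Kim, G. C. Kim, D. Oh, and H. J. Kim, "Online distributed trajectory planning for quadrotor swarm with feasibility guarantee using linear safe corridor," arXiv:2109.09041, 2021.

[3] Y. Chen, M. Guo, and Z. Li, "Deadlock resolution and recursive feasibility in MPC-based multirobot trajectory generation," *IEEE Transactions on Automatic Control*, vol. 69, 2024.

[4] S. Bodmer, D. Saccani, M. N. Zeilinger, and A. Carron, "Anytime plug-and-play control with contract-based distributed MPC," arXiv:2607.04215, 2026.

[5] J. van den Berg, S. J. Guy, M. Lin, and D. Manocha, "Reciprocal n-body collision avoidance," in *Robotics Research*, Springer, 2011, pp. 3–19.

[6] D. Zhou, Z. Wang, S. Bandyopadhyay, and M. Schwager, "Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells," *IEEE Robotics and Automation Letters*, vol. 2, no. 2, 2017.

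[7] J. Gregoire, "Priority-based coordination of mobile robots," arXiv:1410.0879, 2014.

[8] Y. Chen, A. Singletary, and A. D. Ames, "Guaranteed obstacle avoidance for multi-robot operations with limited actuation: A control barrier function approach," *IEEE Control Systems Letters*, vol. 5, no. 1, 2021.

[9] M. Studt and G. Schildbach, "Decentralized contingency MPC based on safe sets for nonlinear multi-agent collision avoidance," arXiv:2605.10738, 2026.

[10] M. Studt and G. Schildbach, "Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems," arXiv:2608.30874, 2026.
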